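\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assump}{Assumption}
\newtheorem*{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\KL}{KL}

\title{Automatic relevance determination for high dimensional\\ Gaussian process regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Automatic relevance determination (ARD) fits one length-scale per input of a Gaussian process by maximizing the marginal likelihood, with no sparsity prior or penalty. We determine when this works for the squared exponential kernel if the number of inputs $p$ greatly exceeds the sample size $n$. If the noise variance in the likelihood is inflated by a factor of order $\log(np)$, every maximizer satisfies an oracle inequality, in and out of sample, for $p$ nearly exponential in $n$. It therefore adapts to sparsity and anisotropic smoothness. For smooth enough functions and independent irrelevant inputs, it also recovers the relevant inputs exactly: all other inverse length-scales equal zero. The order of the inflation cannot be lowered when $p\ge n^2$, and without inflation ARD fits a constant fraction of pure noise.
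\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent inputs with law $P$ on $[0,1]^p$, and consider the regression model
\begin{equation}\label{model}
Y_i=f(X_i)+\xi_i,\qquad \xi_i\sim^{iid}N(0,\sigma^2),
\end{equation}
with noise independent of the inputs. We are interested in the case where $p\gg n$ and $f$ is a nonlinear function of a few unknown coordinates.

The standard Gaussian process (GP) treatment of \eqref{model} uses the kernel
\begin{equation}\label{kernel}
k_\gamma(x,x')=\exp\Big(-\sum_{j=1}^p\gamma_j(x_j-x_j')^2\Big)
\end{equation}
and chooses its amplitude and all $p$ inverse squared length-scales $\gamma_j\ge0$ by maximum marginal likelihood. This is \textit{automatic relevance determination} \cite{neal,wr,rw}. Its usual justification is that the log-determinant in the marginal likelihood acts as an Occam's razor and switches off irrelevant inputs.

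Thirty years after the method was introduced, we know of no theorem that confirms this in high dimensions, or even shows that the fitted function is consistent. The practical evidence is mixed. Fitted length-scales can be poor indicators of relevance \cite{pv}, and a recent survey stresses that ARD gives effective rather than exact sparsity \cite{cai}. Replacing ARD by a single length-scale has been reported to improve high-dimensional Bayesian optimization \cite{tang}.

We show that the answer depends on one scalar, the noise variance $\lambda$ used in the likelihood.
\begin{enumerate}
\item If $\lambda\ge C\sigma^2\log(np)$, ARD satisfies an oracle inequality over all amplitudes and length-scales. For sparse H\"older functions this gives the minimax rate up to powers of $\log(np)$.
\item With the same order of inflation, and under further conditions on $f$ and $P$, the support of the fitted $\gamma$ is exactly the set of relevant inputs. No thresholding is involved.
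\item If $\lambda\le c\sigma^2\log(p/n)$, the in-sample error can stay bounded away from zero. For $p\ge Cn$ this includes the true noise variance and its marginal likelihood estimate.
\end{enumerate}

The obstacle is that a union bound over $p$ continuous hyperparameters costs $p/n$. One cannot restrict attention to sparse $\gamma$, since the log-determinant can be small when every $\gamma_j$ is positive. We prove that it can be small in only two ways. Either the amplitude is small, and then a new Rademacher bound for the whole family \eqref{kernel} applies. Or $\gamma$ is close to a sparse vector in $\ell_1$, and then the fitted function is an average of functions built from sparse kernels. This dichotomy needs a mild condition on the design. Without such a condition, no inflation of order $o(n)$ suffices.

\textbf{Related work}. Adaptive rates for the kernel \eqref{kernel} are known when the length-scales are given a prior \cite{vvz,bpd}. The high-dimensional results build sparsity into that prior. Model selection priors give near-minimax rates \cite{yt} and selection consistency \cite{jt}, and horseshoe priors give near-minimax rates for $p$ sublinear in $n$ \cite{cr}. Guarantees for empirical Bayes, such as \cite{rs17,ns}, pay for the number of hyperparameters or the size of a grid. The same holds for the pseudo-dimension bounds for learning Gaussian kernels \cite{sbd}. In the linear model with orthogonal design, ARD keeps a constant fraction of the null variables, and thresholding at level $\log p$ repairs this \cite{ya}. Inflating a complexity penalty by $\log p$ is classical in subset selection \cite{fg}. For fixed $p$, exact zeros have been proved for gradient flows on other kernel objectives \cite{jlr}.

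Our proofs use Maurey's sampling argument \cite{pisier}, the Poisson estimator of an exponential \cite{beskos} and PAC-Bayesian bounds for GPs \cite{seeger}. We pay $\log p$ per coordinate to single out a sparse model and then transfer exponential bounds to an optimizer by Kullback-Leibler duality. This technique was used for sparse variational Bayes in \cite{rs22,rsc}.

\textbf{Organization}. Section \ref{sec:setup} defines the estimator and the design assumption. Section \ref{sec:results} states the results and Section \ref{sec:discussion} discusses them. The theorems are proved in Section \ref{sec:proofs}, the design assumption is examined in Section \ref{sec:design}, and the technical lemmas are proved in Section \ref{sec:technical}.

\section{Problem setup}\label{sec:setup}

\textbf{Notation}. Set $L=\log(np)$. Throughout, $n$ is larger than a constant and
\begin{equation}\label{dim}
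L\le n/(\log n)^5 .
\end{equation}
We identify a function $g$ with the vector $(g(X_i))_{i\le n}$, so that $\|g\|_2^2=\sum_ig(X_i)^2$, and write $\|g\|_P^2=\int g^2dP$. The function $g$ clipped to $[-B,B]$ is $g^B$. The entrywise product is $\circ$, and $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. A kernel $k$ has Gram matrix $K$ and reproducing kernel Hilbert space $(\HH_k,\|\cdot\|_k)$, and we put $D_k=\log\det(I+K)$. For $k_\gamma$ we write $K_\gamma$, $\HH_\gamma$ and $\|\cdot\|_\gamma$. Note that $\|g\|_\infty\le\|g\|_\gamma$. Unless stated otherwise, the constants $c,C$ and those implied by $\lesssim$ depend only on the number $v$ in Assumption \ref{assump}.

\subsection{The ARD prior and the marginal likelihood}

The hyperparameter $\theta=(a,\gamma)$ ranges over $\Theta=[1/n,n]\times[0,n^2]^p$. The working model gives $f$ a centered GP prior with covariance $\lambda ak_\gamma$ and takes the noise variance to be $\lambda$. Write
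\[
A_\theta=aK_\gamma,\qquad H_\theta=A_\theta(I+A_\theta)^{-1},\qquad D(\theta)=\log\det(I+A_\theta),\qquad \|g\|_\theta^2=\|g\|_\gamma^2/a .
\]
Then $D(\theta)\ge\tr H_\theta$ and $D(\theta)\ge\log(1+an)\ge\log2$. Maximizing the marginal likelihood $N(Y;0,\lambda(I+A_\theta))$ over $\Theta$ is the same as minimizing
\begin{equation}\label{objective}
F(\theta)=Y^T(I+A_\theta)^{-1}Y+\lambda D(\theta)=\min_{g\in\HH_\gamma}\big\{\|Y-g\|_2^2+\|g\|_\theta^2\big\}+\lambda D(\theta).
\end{equation}
Let $\hat\theta=(\hat a,\hat\gamma)$ be any minimizer. The estimator $\hat f$ is the GP posterior mean at $\hat\theta$, which attains the inner minimum in \eqref{objective}. All results hold for every choice of $\hat\theta$.

\subsection{Design assumption}

We require that no input is determined by the preceding ones.

\begin{assump}\label{assump}
There is $v>0$ such that, for $x\sim P$ and every $j$, $\Var(x_j\mid x_1,\dots,x_{j-1})\ge v$ almost surely.
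\end{assump}

The inputs may be discrete or continuous, and they may be dependent. Examples are given in Section \ref{sec:design}.

\section{Main results}\label{sec:results}

The quality of a hyperparameter $\theta\in\Theta$ and a function $g\in\HH_\gamma$ is measured by the noise-free version of \eqref{objective},
\[
\mE(\theta,g)=\|g-f\|_2^2+\|g\|_\theta^2+\lambda D(\theta).
\]

\begin{theorem}\label{thm:oracle}
Suppose Assumption \ref{assump} holds and $|f|\le B$. With probability at least $1-C/n$, simultaneously for all $\lambda\ge C\sigma^2L$,
\[
\mE(\hat\theta,\hat f)\le3\inf_{\theta,g}\mE(\theta,g),\qquad\qquad
n\|\hat f^B-f\|_P^2\le C\Big(1+\frac{B^2L}{\lambda}\Big)\inf_{\theta,g}\mE(\theta,g).
\]
\end{theorem}

The dimension enters only through $L$, and $f$ need not be sparse. To obtain rates, we say that $f$ is \textit{sparse H\"older} if $f(x)=f_0(x_S)$, where $|S|=s$ and $f_0:\R^S\to[-B,B]$ vanishes outside $[-1,2]^S$ and has $\beta_j$-H\"older norm at most $B$ along every line in direction $j\in S$. Define $\beta$ and $\eps_n$ by
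\[
\frac1\beta=\sum_{j\in S}\frac1{\beta_j},\qquad\qquad \eps_n^2=\Big(\frac{\lambda(\log n)^{s+1}}{n}\Big)^{2\beta/(2\beta+1)} .
\]

\begin{theorem}\label{thm:rate}
Let $f$ be sparse H\"older. On the event of Theorem \ref{thm:oracle}, for all $\lambda\ge C\sigma^2L$ with $\eps_n\le1$,
\[
n^{-1}\|\hat f-f\|_2^2+\|\hat f^B-f\|_P^2\le C'\eps_n^2 ,
\]
where $C'$ depends only on $v,\sigma,B,s$ and $(\beta_j)$.
\end{theorem}

For a uniform design, the minimax squared risk is of order $n^{-2\beta/(2\beta+1)}$ even when $S$ is known, see \cite{bpd}. With $\lambda\asymp L$, ARD attains this rate up to powers of $L$.

The next result shows that ARD does determine relevance. We let $n\to\infty$ with $p$, $P$ and $\lambda$ depending on $n$, while $f_0,\sigma,v,b$ and $\eta$ stay fixed.

\begin{theorem}\label{thm:selection}
Let $f$ be sparse H\"older with $s\ge1$, and suppose $f_0$ depends on each of its arguments on $[0,1]^S$. Suppose $x_S$ has a density with values in $[1/b,b]$. Suppose the inputs $x_j$, $j\notin S$, have variance at least $v$ and are independent of each other and of $x_S$. There is a constant $C_1$, depending only on the fixed quantities, such that if $\lambda\ge C_1L$ and $n\eps_n^2\le n^\eta$ for some $\eta<1/4$, then with probability tending to one
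\[
\{j:\hat\gamma_j\ne0\}=S .
\]
\end{theorem}

\begin{remark}
The condition on $\eps_n$ holds if $\beta>3/2$ and $\lambda\le n^c$ for a small $c>0$, so $\log p$ may be a power of $n$. The choice $\lambda=L\log\log n$ meets the lower bounds on $\lambda$ in Theorems \ref{thm:oracle}--\ref{thm:selection} for large $n$. It requires no knowledge of $\sigma$, $v$, $s$ or $(\beta_j)$.
\end{remark}

Finally, the inflation is necessary.

\begin{theorem}\label{thm:lower}
Let $P$ be uniform on $[0,1]^p$, $p>n$ and $f=0$. There is a universal $c>0$ such that, with probability tending to one, $n^{-1}\|\hat f-f\|_2^2\ge c\sigma^2$ simultaneously for all $0<\lambda\le c\sigma^2\log(p/n)$.
\end{theorem}

\begin{remark}
If $p\ge n^2$ then $\log(p/n)\ge L/3$, so Theorems \ref{thm:oracle} and \ref{thm:lower} locate the threshold for $\lambda$ up to a constant factor. If $\lambda$ is fitted jointly with $\theta$, then $\hat\lambda=Y^T(I+A_{\hat\theta})^{-1}Y/n\le\|Y\|_2^2/n$. For $f=0$ this is at most $2\sigma^2$ with high probability. Theorem \ref{thm:lower} thus covers the usual form of ARD as soon as $p\ge Cn$.
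\end{remark}

\section{Discussion}\label{sec:discussion}

The log-determinant has the right shape to act as a sparsity penalty, but in high dimensions its weight is too small by a factor of order $\log p$. Correcting the weight only requires fixing the noise variance at a larger value. ARD then predicts at nearly the optimal rate and, under the conditions of Theorem \ref{thm:selection}, is exactly sparse.

Our results concern global maximizers of the marginal likelihood, and we do not claim that these can be found in polynomial time. In Theorem \ref{thm:rate} a power of $\log p$ multiplies the rate, whereas in the minimax rate $\log p$ enters additively \cite{yt}. This matters when $\log p$ is a power of $n$. Theorem \ref{thm:lower} concerns the in-sample error only. We have not tried to optimize the smoothness and independence conditions of Theorem \ref{thm:selection}.

\section{Proofs}\label{sec:proofs}

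We use standard concentration, symmetrization and contraction inequalities from \cite{blm,vershynin}. One is the Hanson-Wright inequality. If $\epsilon$ has independent centered entries that are standard normal or bounded by one, and $M$ is symmetric, then with probability at least $1-2e^{-u}$,
\begin{equation}\label{HW}
\epsilon^TM\epsilon\le\E\,\epsilon^TM\epsilon+C\big(\|M\|_F\sqrt u+\|M\|u\big).
\end{equation}
We also use the identity
\begin{equation}\label{expand}
k_w(x,x')=e^{-q(x)}e^{-q(x')}\exp\Big(2\sum_jw_jx_jx_j'\Big),\qquad q(x)=\sum_jw_jx_j^2\le\|w\|_1 .
\end{equation}
Each term of the exponential series is a kernel. By translation invariance, \eqref{expand} also holds with the centered inputs $z_j(x)=x_j-\int x_j\,dP$ in place of $x_j$.

\subsection{The oracle inequality}

The first lemma handles one fixed kernel.

\begin{lemma}\label{lem:pac}
Fix a smooth kernel $k$, a continuous function $\tilde g$ and $\tau,u>0$. Let $T$ be a random functional with $\E e^{T(G)}\le1$ for each fixed function $G$. Given the data, let $V$ be the centered GP with covariance $k(x,x')-k(x,X)(I+K)^{-1}k(X,x')$. Then $\E_V\|V\|_2^2\le D_k$, and with probability at least $1-e^{-u}$,
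\[
\E_VT(\tilde g+h+\tau V)\le\frac{\|h\|_k^2}{2\tau^2}+\frac{D_k}2+u\qquad\text{for all }h\in\HH_k .
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the GP law with mean $\tilde g$ and covariance $\tau^2k$. By Markov's inequality, $\int e^Td\Pi\le e^u$ with probability at least $1-e^{-u}$. On this event, the duality formula (\cite{blm}, Corollary 4.15) gives $\int T\,d\Pi'\le\KL(\Pi'\|\Pi)+u$ for every law $\Pi'$. For the law of $\tilde g+h+\tau V$, the divergence is $\|h\|_k^2/(2\tau^2)+(D_k-\tr K(I+K)^{-1})/2$. Finally, $\E_V\|V\|_2^2=\tr K(I+K)^{-1}\le D_k$.
\end{proof}

The remaining lemmas are proved in Section \ref{sec:technical}. The next two describe the log-determinant.

\begin{lemma}\label{lem:monotone}
Let $\theta_0=(a,\gamma)$ and $\theta_1=(a,\gamma+w)$ with $w\ge0$. Put $\Delta=D(\theta_1)-D(\theta_0)$ and $Q=H_{\theta_1}-H_{\theta_0}$. Then $\Delta\ge0$, $\tr Q\le2\Delta$ and $\|Q\|_F^2\le4\Delta$.
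\end{lemma}

\begin{lemma}\label{lem:occam}
Let $R(\theta)=\sum_j\min(an\gamma_j,1)$. Under Assumption \ref{assump}, with probability at least $1-C/n$,
\[
\min\{R(\theta),\,an,\,n/L\}\le CD(\theta)\qquad\text{for all }\theta\in\Theta .
\]
\end{lemma}

The quantity $R(\theta)$ is a soft count of the active inputs. When it is small, we can pass to a countable family of kernels.

\begin{lemma}\label{lem:sparse}
There is a deterministic family of smooth kernels, each with a size $|k|\in\{1,2,\dots\}$ and at most $e^{CmL}$ of size $m$, with the following property. For every $\theta\in\Theta$ with $R=R(\theta)\le an$ and every $g\in\HH_\gamma$, there are a random kernel $k$ in the family and a random $h\in\HH_k$ such that, for all $x$,
\begin{gather*}
\E h(x)=g(x),\qquad \Var h(x)\le\|g\|_\theta^2/n,\qquad \E\|h\|_k^2\le2\|g\|_\theta^2,\\
\E|k|\le C(R+1),\qquad D_k\le2D(\theta)+C(R+1).
\end{gather*}
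\end{lemma}

When $an$ is small, we use the following bound on the Rademacher complexity of the family \eqref{kernel}. Define the seminorm
\[
\|y\|_*=\sup_{\gamma\in[0,n^2]^p}(y^TK_\gamma y)^{1/2}=\sup_\gamma\sup_{\|g\|_\gamma\le1}\ip yg\le\sqrt n\|y\|_2 .
\]

\begin{lemma}\label{lem:chaos}
Suppose Assumption \ref{assump} holds and let $\epsilon$ be a Rademacher or standard normal vector. With probability at least $1-C/n$, we have $\E[\|\epsilon\|_*\mid X]\le C\sqrt{nL}$, and $\|m\circ\xi\|_*^2\le C\sigma^2nL(1+\deg m)$ for every monomial $m$ in $z_1,\dots,z_p$.
\end{lemma}

Together these give bounds that hold uniformly over $\Theta$.

\begin{proposition}\label{prop:uniform}
Under the conditions of Theorem \ref{thm:oracle}, with probability at least $1-C/n$, for all $\theta\in\Theta$ and $g\in\HH_\gamma$,
\begin{align}
|\ip\xi{g-f}|&\le\tfrac14\big(\|g-f\|_2^2+\|g\|_\theta^2\big)+C\sigma^2LD(\theta),\label{noise}\\
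n\|g^B-f\|_P^2&\le C\big(\|g-f\|_2^2+\|g\|_\theta^2+B^2LD(\theta)\big).\label{test}
\end{align}
\end{proposition}

\begin{proof}
We distinguish three cases, according to which term attains the minimum in Lemma \ref{lem:occam}. None of the events used depends on $(\theta,g)$.

\textbf{The minimum is $n/L$.} Then $n\lesssim LD(\theta)$. On the event $\|\xi\|_2^2\le2\sigma^2n$, the claims follow from $|\ip\xi{g-f}|\le\frac14\|g-f\|_2^2+\|\xi\|_2^2$ and $|g^B-f|\le2B$.

\textbf{The minimum is $R(\theta)$.} Fix a kernel $k$. Apply Lemma \ref{lem:pac} with $\tilde g=0$, $\tau=8\sigma$ and $T(G)=\pm\ip\xi{G-f}/(8\sigma^2)-\|G-f\|_2^2/(128\sigma^2)$. This gives, for all $h\in\HH_k$,
\begin{equation}\label{fixedA}
|\ip\xi{h-f}|\le\tfrac1{16}\big(\|h-f\|_2^2+\|h\|_k^2\big)+8\sigma^2(D_k+u).
\end{equation}
Next take $\tau=B$ and $T(G)=(\frac n2\|G^B-f\|_P^2-\|G^B-f\|_2^2)/(4B^2)$. This is allowed because $\E e^{-Z}\le e^{-\E Z/2}$ for $Z\in[0,1]$. Since $h^B$ lies between $(h+\tau V)^B$ and $(h-\tau V)^B$, we have $(h^B-f)^2\le2\E_V((h+\tau V)^B-f)^2$ pointwise. Using also $|G^B-f|\le|G-f|$, we get
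\begin{equation}\label{fixedB}
n\|h^B-f\|_P^2\le C\big(\|h-f\|_2^2+\|h\|_k^2+B^2(D_k+u)\big).
\end{equation}
By a union bound, \eqref{fixedA} and \eqref{fixedB} hold for all kernels in Lemma \ref{lem:sparse}, with $u=C|k|L$. Average them over the random pair $(k,h)$ of that lemma. We have
\[
\E\|h-f\|_2^2\le\|g-f\|_2^2+\|g\|_\theta^2,\qquad n\|g^B-f\|_P^2\le2n\E\|h^B-f\|_P^2+2\|g\|_\theta^2 ,
\]
and $R(\theta)+1\lesssim D(\theta)$. Both claims follow.

\textbf{The minimum is $an$.} Put $\Gamma=\sqrt n\|g\|_\gamma=\sqrt{an}\|g\|_\theta$, so that $\|f\|_2\le\|g-f\|_2+\Gamma$. By Lemma \ref{lem:chaos} and a Gaussian tail bound for $\ip\xi f$,
\[
|\ip\xi{g-f}|\le\|\xi\|_*\|g\|_\gamma+|\ip\xi f|\le C\sigma\sqrt L\,(\Gamma+\|g-f\|_2).
\]
Since $1\le an\lesssim D(\theta)$, this implies \eqref{noise}.

For \eqref{test}, let $\phi_g=(g^B-f)^2-f^2$. This is a $4B$-Lipschitz function of $g$ that vanishes at $g=0$. Symmetrization, contraction, Lemma \ref{lem:chaos} and the bounded differences inequality show that, with probability at least $1-n^{-2}$,
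\[
\sup_\gamma\sup_{\|g\|_\gamma\le t}\Big(n\int\phi_g\,dP-\sum_i\phi_g(X_i)\Big)\le CBt\sqrt{nL}.
\]
This is trivial for $t\ge B\sqrt n$. A union bound over the smaller values $t=2^jB/\sqrt n$, $j\ge0$, therefore bounds the bracket by $CB\sqrt L(\Gamma+B)$ for every $g$. Bernstein's inequality gives $n\|f\|_P^2-\|f\|_2^2\le CB\sqrt L\|f\|_2+CB^2L$. Adding the two bounds,
\[
n\|g^B-f\|_P^2\le\|g-f\|_2^2+CB\sqrt L\,(\Gamma+\|g-f\|_2)+CB^2L,
\]
which implies \eqref{test}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
By \eqref{objective}, the pair $(\hat\theta,\hat f)$ minimizes $\mE(\theta,g)-2\ip\xi{g-f}$. If $\lambda\ge C\sigma^2L$, then \eqref{noise} gives $2|\ip\xi{g-f}|\le\mE(\theta,g)/2$ for every pair. Hence $\frac12\mE(\hat\theta,\hat f)\le\frac32\mE(\theta,g)$. The second claim follows from \eqref{test}.
\end{proof}

For $\gamma$ supported on $S$, divide the $j$th side of $[0,1]^S$ into $\lceil1\vee\sqrt{\gamma_j}\rceil$ equal intervals. We call the resulting boxes the \textit{cells} of $\gamma$ and write $N(\gamma)$ for their number. The following facts are of a standard type \cite{vvz,bpd}. Their constants depend on $s$, $B$ and $(\beta_j)$.

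\begin{lemma}\label{lem:approx}
Let $\gamma$ be supported on $S$.
\begin{itemize}
\item[(a)] On a box with sides at most $\gamma_j^{-1/2}$, every $g\in\HH_\gamma$ is uniformly within $n^{-3}\|g\|_\gamma$ of a polynomial of degree at most $C\log n$.
\item[(b)] $D(1,\gamma)\le CN(\gamma)(\log n)^{s+1}$.
\item[(c)] Let $f$ be sparse H\"older, $\eps_n\le1$ and $\gamma_j^*=\eps_n^{-2/\beta_j}1_{j\in S}$. There is $g^*\in\HH_{\gamma^*}$ with $\|g^*-f\|_\infty\le C\eps_n$ and $\|g^*\|_{\gamma^*}^2+N(\gamma^*)\le C\eps_n^{-1/\beta}$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Since $\eps_n^{-1/\beta}\le n$, we have $(1,\gamma^*)\in\Theta$. By Lemma \ref{lem:approx}, $\mE((1,\gamma^*),g^*)$ is at most a constant times $n\eps_n^2+\lambda(\log n)^{s+1}\eps_n^{-1/\beta}=2n\eps_n^2$. Now apply Theorem \ref{thm:oracle}.
\end{proof}

\subsection{Exact selection}

In this subsection the conditions of Theorem \ref{thm:selection} hold, and constants may depend on all the fixed quantities but not on $C_1$. These conditions imply Assumption \ref{assump}, possibly with a smaller $v$. Put $r=n\eps_n^2$, so that $r\ge\lambda\log n$. Fix $\eta'\in(\eta,1/4)$ and put
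\[
\bar r=n^{\eta'},\qquad\delta=\bar r^{-1/2},\qquad\Phi(\theta)=f^T(I+A_\theta)^{-1}f=\min_g\{\|f-g\|_2^2+\|g\|_\theta^2\}.
\]
We write $\gamma_U$ for $\gamma$ with the coordinates outside $U$ set to zero. Let $\mB$ be the event that every box in $[0,1]^S$ of volume at least $n^{-3/4}$ has empirical mass within a factor two of its probability. Boxes form a Vapnik-Chervonenkis class, so the relative deviation inequality shows that $\mB$ has probability tending to one.

\begin{lemma}\label{lem:cells}
Let $\gamma$ be supported on $S$ with $N(\gamma)\le\bar r$. Let $\|g\|_\gamma\le n$, and let $h$ be $g$ or $g-g^*$. Put $M=1+n\int\min(h^2,\delta^2)\,d\mu$, where $\mu$ is $P$ or the empirical measure. On $\mB$, if $M=O(\bar r)$, then $\|h\|_\infty=o(\delta)$ and $\|h\|_2^2\le C(\log n)^{2s}M$, uniformly in $\gamma$ and $g$.
\end{lemma}

The next lemma says that irrelevant inputs do not help to fit the noise-free signal.

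\begin{lemma}\label{lem:bias}
Fix $u\le\bar r$ and $\theta_1=(a,\gamma)\in\Theta$ with $N(\gamma_S)\le\bar r$. Put $\theta_0=(a,\gamma_S)$ and $Q=H_{\theta_1}-H_{\theta_0}$. Outside an event of probability $e^{-u}$, if $\mB$ holds and $\Phi(\theta_0),\Phi(\theta_1),D(\theta_1)\le\bar r$, then
\[
f^TQf\le-\tfrac12\|Qf\|_2^2+14 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:selection}]
Write $\hat\theta=(a,\gamma)$. We work on $\mB$, on the events of the previous subsection with clipping level $B+1$, and on the event $\|Y\|_2^2\le Cn$.

\textbf{Localization.} The proof of Theorem \ref{thm:rate} gives
\begin{equation}\label{budget}
\|\hat f-f\|_2^2+\|\hat f\|_{\hat\theta}^2+LD(\hat\theta)+n\|\hat f^{B+1}-f\|_P^2\lesssim r .
\end{equation}
If $\gamma_j=0$, then $\hat f$ does not depend on $x_j$. For $j\in S$, the distance in $L^2(P)$ from $f$ to all such functions is bounded below. Hence $S\subseteq\supp\gamma$.

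Next, $c\le\|\hat f\|_\infty^2\le a\|\hat f\|_{\hat\theta}^2$, so $an\gtrsim n/r\gg r^3$. Lemma \ref{lem:occam} then forces $R(\hat\theta)\lesssim r/L$. Put
\[
J=\{j\notin S:an\gamma_j>v/8\},\qquad\theta_0=(a,\gamma_S),\qquad\theta_1=(a,\gamma_{S\cup J}),
\]
so that $|J|\lesssim r/L$. We show first that $\hat\theta=\theta_1$, and then that $J$ is empty.

\textbf{Uniformity over sparse hyperparameters.} We have $\|H_\theta-H_{\theta'}\|\le\|A_\theta-A_{\theta'}\|\le n^2\|\theta-\theta'\|_1$. Hence $D$, $\Phi$ and both sides of \eqref{three} and \eqref{Qbounds} below are $n^C$-Lipschitz in $\theta$. The hyperparameters with at most $m$ non-zero $\gamma_j$ can be rounded down to a grid with polynomially small mesh and $e^{CmL}$ points. A bound that fails with probability $O(e^{-u})$ at a fixed $\theta$ therefore holds for all of them, with $u=C'mL$ and an additive error of one.

Consider any $U\supseteq S$ with $|U|\le Cr/L$, any $\theta$ whose $\gamma$ is supported on $U$, and any $j\notin U$. Write $A=A_\theta$, $H=H_\theta$, $g=HY$, $\rho=Y-g$ and $e=f-g$, so that $g=A\rho$. For fixed $\theta$, the vector $z_j$ is independent of these quantities. We obtain, uniformly,
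\begin{equation}\label{three}
\begin{gathered}
z_j^T(H\circ A)z_j\le Car\tr H+1,\qquad(e\circ z_j)^TA(e\circ z_j)\le Car\|e\|_2^2+1,\\
-\ip{\rho\circ g}{z_j\circ z_j}\le C\sqrt r\,\|\rho\circ g\|_2+1 .
\end{gathered}
\end{equation}
The first two bounds are \eqref{HW} for positive semidefinite matrices with traces $a\tr H$ and $a\|e\|_2^2$. The third is Hoeffding's inequality, since its left side has conditional mean $-\Var(x_j)\rho^TA\rho\le0$. Hoeffding's inequality also gives $\|z_j\|_2^2\ge vn/2$ and $\ip{z_j}{z_l}^2\le CnL$ for all distinct $j,l\notin S$.

\textbf{The cost of new inputs.} Let $U$ be $S$ or $S\cup J$, and let $\theta=(a,\gamma_U)$. Let $w\ge0$ vanish on $U$, with $an\|w\|_\infty\le v/8$ and $anW\lesssim r/L$, where $W=\|w\|_1$. We claim that
\begin{equation}\label{increment}
D(a,\gamma_U+w)-D(\theta)\ge(v/2)\,anW .
\end{equation}
Let $\tilde A=2A\circ\sum_jw_jz_jz_j^T$. By \eqref{expand}, $A\circ K_w\succeq\Lambda(A+\tilde A)\Lambda$ for a diagonal matrix $\Lambda\succeq e^{-W}I$. By concavity,
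\[
D(a,\gamma_U+w)\ge e^{-2W}\log\det(I+A+\tilde A)\ge\log\det(I+A+\tilde A)-2W(D(\theta)+\tr\tilde A).
\]
Since $\log(1+t)\ge t-t^2/2$ for $t\ge 0$,
\[
\log\det(I+A+\tilde A)-D(\theta)\ge\tr\tilde A-\tr(H\tilde A)-\tfrac12\|\tilde A\|_F^2 .
\]
Here $v\,anW\le\tr\tilde A\le2anW$, and $\tr(H\tilde A)\lesssim War^2=o(anW)$ by \eqref{three}. The entries of $A$ lie in $[0,a]$, so
\[
\tfrac12\|\tilde A\|_F^2\le2a^2\sum_{j,l}w_jw_l\ip{z_j}{z_l}^2\le anW\big(2an\|w\|_\infty+CaWL\big)\le anW(v/4+o(1)).
\]
Finally, $W(D(\theta)+\tr\tilde A)\lesssim Wr=o(anW)$. This proves \eqref{increment}.

\textbf{Removing the small coordinates.} Take $\theta=\theta_1$ and $w=\gamma-\gamma_{S\cup J}$. Then $anW\le R(\hat\theta)$, and so $W\lesssim r^2/n$. Let $f'$ be $\hat f$ with the inputs outside $S\cup J$ set to zero. Then $\|f'\|_{\theta_1}\le\|\hat f\|_{\hat\theta}$ and $\|f'-\hat f\|_2^2\le2anW\|\hat f\|_{\hat\theta}^2\lesssim r^2$. Comparing the posterior mean $g$ at $\theta_1$ with $f'$ in \eqref{objective}, and using \eqref{noise}, gives
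\[
\|e\|_2^2+\|g\|_{\theta_1}^2\lesssim r^2 .
\]
Let $d_{ii'}=\sum_jw_j(X_{ij}-X_{i'j})^2$, so that $K_w$ has entries $e^{-d_{ii'}}$. The inequality $Y^T(I+A_{\hat\theta})^{-1}Y\ge2\rho^TY-\rho^T(I+A_{\hat\theta})\rho$ yields
\begin{equation}\label{gain}
Y^T(I+A)^{-1}Y-Y^T(I+A_{\hat\theta})^{-1}Y\le\rho^T(A_{\hat\theta}-A)\rho=\sum_{l\ge1}\frac{(-1)^l}{l!}\rho^T(A\circ d^{\circ l})\rho .
\end{equation}
The term $l=1$ equals
\[
2\sum_jw_j\big\{(\rho\circ z_j)^TA(\rho\circ z_j)-\ip{\rho\circ g}{z_j\circ z_j}\big\}.
\]
We have $\rho=\xi+e$ and $\|\rho\circ g\|_2\le\|Y\|_2\|g\|_\infty\lesssim\sqrt{an}\,r$. By Lemma \ref{lem:chaos} and \eqref{three}, this term is at most $CW(anL+ar^3+\sqrt{an}\,r^{3/2})\lesssim L\,anW$.

For $l\ge2$, the matrix $d^{\circ l}$ is a linear combination of matrices $mm'^T$, where $m,m'$ are monomials in the $z_j$ of degree at most $2l$. The absolute coefficients sum to at most $(4W)^l$. For each such monomial,
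\[
(m\circ\rho)^TA(m\circ\rho)\le2a\|m\circ\xi\|_*^2+2an\|e\|_2^2\lesssim an(lL+r^2).
\]
By Cauchy-Schwarz, the terms $l\ge2$ contribute $O(anW^2r^2)=o(anW)$ in total. Combining \eqref{increment} and \eqref{gain},
\[
0\ge F(\hat\theta)-F(\theta_1)\ge(\lambda v/2-CL)\,anW .
\]
For large $C_1$ this forces $W=0$, that is, $\hat\theta=\theta_1$.

\textbf{Checking the conditions of Lemma \ref{lem:bias}.} Let $\gamma'\le\gamma_S$ with $N(\gamma')\le\sqrt n$. On $\mB$, each cell of $\gamma'$ contains at most $Cn/N(\gamma')$ points. Summing the Gaussian decay over cells bounds the row sums of $K_{\gamma'}$, and hence its norm, by $C_2n/N(\gamma')$. Put $a'=N(\gamma')/(C_2n)$, so that $a'\le a$ and $a'K_{\gamma'}\preceq I$. Lemma \ref{lem:monotone} gives
\[
D(\hat\theta)\ge\log\det(I+a'K_{\gamma'})\ge a'n\log2\gtrsim N(\gamma').
\]
If $N(\gamma_S)>\sqrt n$, we could choose $\gamma'$ with $N(\gamma')\ge\sqrt n/2$, contradicting \eqref{budget}. So we may take $\gamma'=\gamma_S$, and $N(\gamma_S)\lesssim r$.

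By \eqref{budget} and independence, there is a value $t$ of the irrelevant inputs for which the slice $\hat f_t=\hat f(\cdot,t)$ satisfies $n\int\min((\hat f_t-f)^2,1)\,dP\lesssim r$. Slicing does not increase the norm, so $\|\hat f_t\|_{\theta_0}^2\lesssim r$. Lemma \ref{lem:cells}, applied to $\hat f_t-g^*$, gives $\Phi(\theta_0)\lesssim r(\log n)^{2s}$. Also $\Phi(\theta_1)+D(\theta_1)\lesssim r$ by \eqref{budget}. The conditions of Lemma \ref{lem:bias} thus hold at the grid point to which $\theta_1$ is rounded.

\textbf{Removing the large coordinates.} Suppose $J\ne\emptyset$. Put $\Delta=D(\theta_1)-D(\theta_0)$ and $Q=H_{\theta_1}-H_{\theta_0}$. Lemma \ref{lem:monotone} and \eqref{increment}, with $U=S$ and $w=v1_J/(8an)$, give $\Delta\ge v^2|J|/16$. Take $u=C|J|L$ in the grid argument. Then \eqref{HW} with Lemma \ref{lem:monotone}, a Gaussian tail bound and Lemma \ref{lem:bias} give, respectively,
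\begin{equation}\label{Qbounds}
\xi^TQ\xi\le C(\Delta+u),\qquad2\xi^TQf\le\tfrac12\|Qf\|_2^2+Cu,\qquad f^TQf\le-\tfrac12\|Qf\|_2^2+15 .
\end{equation}
Adding these, $Y^TQY\le CL\Delta$. Therefore $F(\hat\theta)-F(\theta_0)=\lambda\Delta-Y^TQY>0$ for large $C_1$. This contradicts the minimality of $\hat\theta$.
\end{proof}

\subsection{Overfitting}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By scaling, assume $\sigma=1$. Let $m$ be the largest integer $m\le p$ with $m\log(ep/m)\le c_0n$, for a small universal $c_0$. Then $m\log(ep/m)\asymp n$, and $m\gg\log n$ by \eqref{dim}. The matrix with columns $z_j$ has independent bounded entries of variance $1/12$. By the restricted isometry property (\cite{vershynin}, Chapter 10), with probability tending to one,
\[
\tfrac n{24}\|y\|_2^2\le\Big\|\sum_jy_jz_j\Big\|_2^2\le n\|y\|_2^2\qquad\text{for all $2m$-sparse }y\in\R^p .
\]
For $|U|=m$ put $h_U=m^{-1/2}\sum_{j\in U}z_j$. There are $e^{cn}$ such sets whose pairwise symmetric differences have size at least $m/2$ (\cite{massart}, Lemma 4.10). The corresponding vectors $h_U$ have norm at most $\sqrt n$ and are $\sqrt{n/48}$-separated. By Sudakov's inequality and Gaussian concentration, with probability tending to one, some $U$ satisfies $\ip\xi{h_U}\ge c_1n$. We may also assume $\|\xi\|_2^2\le2n$.

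Take $\theta=(n,n^{-2}1_U)$ and $g=\frac12c_1e^{-q}h_U$, where $q=n^{-2}\sum_{j\in U}z_j^2\le m/n^2$. By \eqref{expand}, $\|g\|_\theta^2\le c_1^2n/8$. Moreover $\|g\|_2^2\le c_1^2n/4$ and $2\ip\xi g\ge(1-o(1))c_1^2n$. The first term of \eqref{expand} has rank one and the remainder has trace at most $2m/n$. Hence $D(\theta)\le\log(1+n^2)+2m\le3m$, and $\lambda D(\theta)\le3cc_0n$ when $\lambda\le c\log(p/n)$. For small $c$ we obtain
\[
F(\hat\theta)\le F(\theta)\le\|\xi\|_2^2-c_1^2n/2 .
\]
Since $F(\hat\theta)\ge\|\xi\|_2^2-\ip\xi{\hat f}$, we have $\ip\xi{\hat f}\ge c_1^2n/2$. Cauchy-Schwarz gives $\|\hat f\|_2^2\ge c_1^4n/8$.
\end{proof}

\section{Further discussion of the design assumption}\label{sec:design}

Assumption \ref{assump} holds whenever each input has conditional variance at least $v$ given all the others. Examples include:
\begin{itemize}
\item independent inputs with variances at least $v$;
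\item continuous inputs whose one-dimensional conditional densities are at most $b$, with $v=1/(12b^2)$;
\item binary Markov random fields whose conditional probabilities lie in $[c,1-c]$, with $v=c(1-c)$.
\end{itemize}
For subset selection in linear models, a $\log p$ inflation works for every design \cite{fg}. This is false for the kernel \eqref{kernel}, as one-hot inputs show.

\begin{proposition}
Let $P$ be uniform on the standard basis vectors of $\R^p$, $p\ge n^3$ and $f=0$. With probability tending to one, $n^{-1}\|\hat f-f\|_2^2\ge c\sigma^2$ for all $0<\lambda\le c\sigma^2n$.
\end{proposition}

\begin{proof}
The $X_i$ are distinct with probability at least $1-1/n$. Put $\gamma_j=n^2$ if $X_{ij}=1$ for some $i$ with $\xi_i<0$, and $\gamma_j=0$ otherwise. Then $K_\gamma$ equals one on all pairs with non-negative noise, and its other off-diagonal entries are at most $e^{-n^2}$. Hence $\xi^TK_\gamma\xi\ge c_1\sigma^2n^2$ with probability tending to one. For $\theta=(1/n,\gamma)$ we have $\tr A_\theta=1$, so $D(\theta)\le1$ and $H_\theta\succeq A_\theta/2$. Thus $F(\theta)\le\|\xi\|_2^2-c_1\sigma^2n/2+\lambda$. We conclude as in the proof of Theorem \ref{thm:lower}.
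\end{proof}

\section{Technical results and proofs}\label{sec:technical}

\subsection{The log-determinant}

\begin{proof}[Proof of Lemma \ref{lem:monotone}]
Write $M_l=I+A_{\theta_l}$ and $H_l=I-M_l^{-1}$ for $l=0,1$. Let $\omega\sim N(0,2\,\mathrm{diag}(w))$, and let $\Omega$ be the diagonal unitary matrix with entries $\exp(\sqrt{-1}\,\omega^TX_i)$. Then $M_1=M_0\circ K_w=\E M_\omega$, where $M_\omega=\Omega M_0\Omega^*$ has the same spectrum as $M_0$. If $\varphi$ is concave on $[1,\infty)$, then $\tr\varphi$ is concave, and so $\tr\varphi(M_1)\ge\tr\varphi(M_0)$. The choices $\varphi(t)=\log t$ and $\varphi(t)=2\log t+1/t$ give the first two claims.

The function $-\log\det$ is $1$-strongly convex in Frobenius norm on $\{M:0\prec M\preceq I\}$. Expanding it at $M_\omega^{-1}$ and evaluating at $M_1^{-1}$ gives
\[
\Delta\ge-\tr\big(M_\omega(M_1^{-1}-M_\omega^{-1})\big)+\tfrac12\|M_1^{-1}-M_\omega^{-1}\|_F^2 .
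\]
The linear term has mean zero. Therefore
\[
2\Delta\ge\E\|H_1-\Omega H_0\Omega^*\|_F^2=\|H_1-H_0\circ K_w\|_F^2+\sum_{i,i'}(H_0)_{ii'}^2\big(1-(K_w)_{ii'}^2\big).
\]
Since $1-t^2\ge(1-t)^2$ on $[0,1]$, the last sum is at least $\|H_0\circ K_w-H_0\|_F^2$. The triangle inequality gives $\|Q\|_F^2\le4\Delta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:occam}]
Let $X$ be the $n\times p$ design matrix. Fix $j$ and a set of at most $n/2$ earlier columns. Given all earlier columns, column $j$ has independent entries in $[0,1]$ with variances at least $v$. Its distance to the span of the chosen columns is a convex $1$-Lipschitz function with second moment at least $vn/2$. By Talagrand's convex concentration inequality, the squared distance is at least $vn/8$ except with probability $Ce^{-cn}$. A Gram determinant is a product of such squared distances. A union bound shows that, with probability at least $1-C/n$,
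\[
\det(X_U^TX_U)\ge(vn/8)^{|U|}\qquad\text{for all column sets with }|U|\le m_1:=\lfloor c'n/L\rfloor .
\]
Given $\theta$ with $R=R(\theta)>0$, put $m=\min(R,an,m_1/2)$ and $w_j=(m/R)\min(\gamma_j,1/(an))$. Then $w\le\gamma$, $anw_j\le1$, $an\|w\|_1=m$ and $\|w\|_1\le1$. Apply Lemma \ref{lem:monotone}, keep only the linear term of \eqref{expand}, and expand in principal minors. This gives
\[
e^{D(\theta)}\ge\det\big(I+2e^{-2}aX\,\mathrm{diag}(w)X^T\big)\ge\sum_{|U|\le m_1}\prod_{j\in U}t_j,\qquad t_j=\frac{v\,anw_j}{4e^2}\le1 .
\]
The sum equals $\prod_j(1+t_j)$ times the probability that independent Bernoulli variables with means $t_j/(1+t_j)$ add up to at most $m_1$. This probability is at least $1/2$ by Markov's inequality. Hence $D(\theta)+\log2\ge(\log2)\sum_jt_j\gtrsim m$. Since $D(\theta)\ge\log2$, the claim follows.
\end{proof}

\subsection{Poisson representations}

We repeatedly use $\E t^\nu=e^{-\mu(1-t)}$ for $\nu\sim\mathrm{Poisson}(\mu)$. For a vector $w$, $\mathrm{Poisson}(w)$ has independent coordinates.

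\begin{proof}[Proof of Lemma \ref{lem:sparse}]
For $\alpha,\nu\in\N^p$ let $m_{\alpha,\nu}(x)=\prod_jx_j^{\alpha_j}(1-x_j^2)^{\nu_j}\in[0,1]$. The family consists of the kernels
\[
k(x,x')=\frac1n\Big(\ell+\sum_{l=1}^Mm_{\alpha^l,\nu^l}(x)\,m_{\alpha^l,\nu^l}(x')\Big)k_{\gamma^\circ}(x,x').
\]
Here $\ell\in\{1,\dots,n^2\}$, the entries of $\gamma^\circ\in[0,n^2]^p$ are multiples of $1/\ell$, $M\ge0$, and each pair $(\alpha^l,\nu^l)$ is non-zero. The size is $|k|=1+|\supp\gamma^\circ|+\sum_l(\|\alpha^l\|_1+\|\nu^l\|_1)$. Each unit of size is described by one of at most $(np)^C$ symbols, which gives the count.

Given $\theta$, let $\ell=\lceil an\rceil\le2an$ and round $\gamma$ down to $\gamma^\circ$. Put $w=\gamma-\gamma^\circ$ and $W=\|w\|_1$. Then $|\supp\gamma^\circ|\le2R$ and $W\le R/(an)\le1$. If $W=0$, take $M=0$ and $h=g$. Otherwise, let $\alpha\sim\mathrm{Poisson}(2w)$ and $\nu\sim\mathrm{Poisson}(w)$ be independent. By \eqref{expand},
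\[
k_\gamma(x,x')=e^{2W}e^{-q(x)}e^{-q(x')}\,\E[x^\alpha x'^\alpha]\,k_{\gamma^\circ}(x,x').
\]
Hence $g(x)=e^{-q(x)}\E[x^\alpha h_\alpha(x)]$ for functions $h_\alpha\in\HH_{\gamma^\circ}$ with $\E\|h_\alpha\|_{\gamma^\circ}^2=e^{2W}\|g\|_\gamma^2$. Since $e^{-q(x)}=\E\prod_j(1-x_j^2)^{\nu_j}$, we have $g=\E[m_{\alpha,\nu}h_\alpha]$.

The pair $(\alpha,\nu)$ is non-zero with probability $\pi=1-e^{-3W}\le3W$. Draw $M=\lceil23R\rceil$ independent copies conditioned to be non-zero. Let $k$ be the corresponding kernel, and set
\[
h=e^{-3W}h_0+\frac\pi M\sum_{l=1}^Mm_{\alpha^l,\nu^l}\,h_{\alpha^l}.
\]
Then $\E h=g$. As $\alpha=0$ has probability $e^{-2W}$, we have $\|e^{-3W}h_0\|_{\gamma^\circ}\le\|g\|_\gamma$. Moreover,
\[
\pi^2\E\|h_{\alpha^l}\|_{\gamma^\circ}^2\le\pi e^2\|g\|_\gamma^2\le3e^2R\|g\|_\theta^2/n\le M\|g\|_\theta^2/n .
\]
This gives the variance bound. It also gives the norm bound, because
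\[
\|h\|_k^2\le\frac n\ell\|e^{-3W}h_0\|_{\gamma^\circ}^2+\frac{n\pi^2}{M^2}\sum_l\|h_{\alpha^l}\|_{\gamma^\circ}^2 .
\]
Each copy has expected size $3W/\pi\le4$, which bounds $\E|k|$. The $M$ added terms of $K$ have total trace at most $M$. By Lemma \ref{lem:monotone}, $D_k\le\log\det(I+2aK_{\gamma^\circ})+M\le2D(\theta)+M$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:chaos}]
For $\gamma^\circ\in\{0,\dots,n^2\}^p$, $\nu\in\N^p$ and $\ell\in\{1,\dots,n\}$, define
\[
\kappa(x,x')=k_{\gamma^\circ}(x,x')\prod_j\big(1-(x_j-x_j')^2/\ell\big)^{\nu_j}\in[0,1],\qquad|\kappa|=1+|\supp\gamma^\circ|+\|\nu\|_1 .
\]
These functions need not be positive definite. At most $e^{ClL}$ of them have size $l$. We also write $\kappa$ for the matrix $(\kappa(X_i,X_{i'}))$.

Given $\gamma$, put $\mu=\sum_j\min(\gamma_j,1)$. Take $\gamma^\circ=\lfloor\gamma\rfloor$ and $\nu\sim\mathrm{Poisson}(\ell(\gamma-\gamma^\circ))$. Both $|\supp\gamma^\circ|$ and $\|\gamma-\gamma^\circ\|_1$ are at most $\mu$, and so
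\begin{equation}\label{poisson}
\E\kappa=k_\gamma,\qquad\E\kappa^2\le e^{\mu/\ell}k_\gamma^2,\qquad\E|\kappa|^2\le C(1+\ell\mu)^2 ,
\end{equation}
where the first two relations hold pointwise.

\textbf{Row sums.} We have $e^{-\gamma_jt}\le1-\min(\gamma_j,1)t/2$ for $t\in[0,1]$. Integrating out the coordinates in reverse order and using Assumption \ref{assump} gives $\int k_\gamma(x,\cdot)\,dP\le e^{-v\mu/2}$ for every $x$. By a Chernoff bound given $X_i$ and a union bound, with probability at least $1-1/n$,
\[
t\sum_{i'\ne i}\kappa(X_i,X_{i'})\le ne^t\int\kappa(X_i,\cdot)\,dP+C|\kappa|L
\]
for all $i$, all $\kappa$ and $t\in\{1,\log n\}$. Fix a design with this property. Averaging over $\nu$ with $\ell=1$ shows that every row sum of $K_\gamma$ is at most
\begin{equation}\label{rows}
1+t^{-1}\big(ne^{t-v\mu/2}+C(1+\mu)L\big).
\end{equation}

\textbf{Large $\mu$.} Let $\mu_0=(4/v)\log n$. For $\mu=\mu_0$ and $t=\log n$, the bound \eqref{rows} is at most $CL$. The entries of $K_\gamma$ decrease in $\gamma$, so the row sums are at most $CL$ whenever $\mu\ge\mu_0$. In that case $\epsilon^TK_\gamma\epsilon\le CL\|\epsilon\|_2^2$.

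\textbf{Small $\mu$.} For $\mu\le\mu_0$, take $t=1$ in \eqref{rows}. By \eqref{dim},
\[
(1+\mu)^4\|K_\gamma\|_F^2\lesssim n^2(1+\mu)^4e^{-v\mu/2}+nL(\log n)^5\lesssim n^2 .
\]
By \eqref{HW} and a union bound, with probability at least $1-1/n$ over $\epsilon$, every $\kappa$ satisfies $\epsilon^T\kappa\epsilon\le n+C\|\kappa\|_F|\kappa|L$. Average over $\nu$ with $\ell=\lfloor\mu\rfloor+1$. By Cauchy-Schwarz and \eqref{poisson},
\[
\epsilon^TK_\gamma\epsilon\le n+CL(1+\mu)^2\|K_\gamma\|_F\lesssim nL .
\]
As $\|\epsilon\|_*\le\sqrt n\|\epsilon\|_2$, the exceptional event contributes at most $\sqrt n$ to $\E[\|\epsilon\|_*\mid X]$. This proves the first claim.

For a monomial $m$ we have $|m|\le1$, so the contraction principle gives $\E[\|m\circ\xi\|_*\mid X]\le\E[\|\xi\|_*\mid X]$. The map $\xi\mapsto\|m\circ\xi\|_*$ is $\sqrt n$-Lipschitz. Gaussian concentration and a union bound over the at most $p^l$ monomials of each degree $l$ give the second claim.
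\end{proof}

\subsection{Approximation and the noise-free fit}

\begin{proof}[Proof of Lemma \ref{lem:approx}]
(a) Let $y$ be the difference of two points of the box, and let $\omega\sim N(0,2\,\mathrm{diag}(\gamma))$. Then $\Var(\omega^Ty)\le2s$. The $l$th derivative of the feature map $x\mapsto k_\gamma(x,\cdot)$ in direction $y$ has squared norm $\E(\omega^Ty)^{2l}\le(4s)^ll!$. Its Taylor remainder of order $l$ therefore has norm at most $((4s)^l/l!)^{1/2}$, which is at most $n^{-3}$ for $l=\lceil C\log n\rceil$. Take inner products with $g$.

(b) By the same expansion on each cell, all feature vectors lie within $n^{-3}$ of one subspace of dimension at most $N(\gamma)(C\log n)^s$. So $K_\gamma$ is a sum of two positive semidefinite matrices, one of at most this rank and one of trace at most one. Since $\|K_\gamma\|\le n$, the claim follows.

(c) Let $\chi$ be a real Schwartz function whose Fourier transform equals one near zero and vanishes outside $[-1,1]$. Put $b_j=(\gamma_j^*)^{1/2}$, and let $g^*$ be the convolution of $f_0$ with $\prod_{j\in S}b_j\chi(b_jx_j)$. All moments of $\chi$ of positive order vanish. Convolving one coordinate at a time gives $\|g^*-f_0\|_\infty\lesssim\sum_jb_j^{-\beta_j}=s\eps_n$. The Fourier transform of $g^*$ is supported on $\prod_j[-b_j,b_j]$, where the spectral density of $k_{\gamma^*}$ is at least $c/\prod_jb_j$. Hence $\|g^*\|_{\gamma^*}^2\lesssim\prod_jb_j\int f_0^2\lesssim\eps_n^{-1/\beta}$. Finally, $N(\gamma^*)\le2^s\prod_jb_j$.
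\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cells}]
Use the cells of $\gamma\vee\gamma^*$, whose number is $N\le\bar r^2$. By Lemma \ref{lem:approx}(a), on each cell $h$ is within $2n^{-2}$ of a polynomial of degree at most $C\log n$. By Markov's inequality for derivatives of polynomials, this polynomial keeps at least half of its maximal modulus on a sub-box with relative side lengths $c/(\log n)^2$. The sub-box has volume at least $n^{-3/4}$, so on $\mB$ its $\mu$-mass is at least $c/(N(\log n)^{2s})$. Summing over cells,
\[
\frac nN\sum_{\text{cells}}\min\Big(\sup_{\text{cell}}h^2,\delta^2\Big)\le C(\log n)^{2s}M .
\]
If $M=O(\bar r)$, each summand is $O(\bar r^3(\log n)^{2s}/n)=o(\delta^2)$, since $\eta'<1/4$. Thus $\|h\|_\infty=o(\delta)$. Each cell contains at most $Cn/N$ points, so the display also bounds $\|h\|_2^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bias}]
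Condition on the relevant inputs, and assume that they satisfy $\mB$ and $\Phi(\theta_0)\le\bar r$. The vectors of irrelevant inputs remain independent and identically distributed. We write $\E_t$ for the expectation over an independent copy $t$ of such a vector.

Let $g_0$ and $g$ attain $\Phi(\theta_0)$ and $\Phi(\theta_1)$. Put $e=f-g_0$, $h=g-g_0$ and $h_t=h(\cdot,t)$. Then $g_0$ and $e$ are fixed by the conditioning, $Qf=h$ at the design points, and
\begin{equation}\label{fQf}
f^TQf=\Phi(\theta_0)-\Phi(\theta_1)=2\ip eh-\|h\|_2^2+\|g_0\|_{\theta_0}^2-\|g\|_{\theta_1}^2 .
\end{equation}
The normal equations for $g_0$ give $\ip e{h_t}=\ip{g_0}{h_t}_{\theta_0}$. Lemma \ref{lem:cells}, applied to $g_0-g^*$, gives $\|e\|_\infty\le\delta/128$ for large $n$.

Let $w=\gamma-\gamma_S$, so that $\HH_\gamma=\HH_{\gamma_S}\otimes\HH_w$, and put $\tilde g=g_0\otimes\E_tk_w(t,\cdot)$. Then $\|\tilde g\|_{\theta_1}\le\|g_0\|_{\theta_0}$ and $\ip g{\tilde g}_{\theta_1}=\E_t\ip{g(\cdot,t)}{g_0}_{\theta_0}$. Consequently,
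\begin{equation}\label{center}
2\E_t\ip e{h_t}+\|g-\tilde g\|_{\theta_1}^2\le\|g\|_{\theta_1}^2-\|g_0\|_{\theta_0}^2 .
\end{equation}

\textbf{Change of measure.} Let $\psi$ denote clipping to $[-\delta,\delta]$. For a function $G$ put $\zeta=G-g_0$ and $\zeta_t=\zeta(\cdot,t)$, and define $T$ by
\[
8\delta^2T(G)=\Big\{2\ip e{\psi(\zeta)}-\tfrac14\|\psi(\zeta)\|_2^2\Big\}-\E_t\Big\{2\ip e{\psi(\zeta_t)}-\tfrac18\|\psi(\zeta_t)\|_2^2\Big\}.
\]
The first bracket is a sum of independent terms, the $i$th of modulus at most $\delta|\psi(\zeta(X_i))|\le\delta^2$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ therefore gives $\E e^{T(G)}\le1$. Apply Lemma \ref{lem:pac} with kernel $ak_\gamma$, center $\tilde g$ and $\tau=2\delta$. With probability at least $1-e^{-u}$,
\begin{equation}\label{pac2}
8\delta^2\,\E_VT(g+2\delta V)\le\|g-\tilde g\|_{\theta_1}^2+4\delta^2D(\theta_1)+8\delta^2u .
\end{equation}
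We bound the two brackets for $\zeta=h+2\delta V$, assuming now that $\Phi(\theta_1),D(\theta_1)\le\bar r$.

\textbf{The first bracket.} Since $|e|\le\delta/128$, we have $2e\psi(\zeta)-\psi(\zeta)^2/4\ge2e\zeta-\zeta^2/2$ pointwise. The $\E_V$-mean of the first bracket is thus at least $2\ip eh-\frac12\|h\|_2^2-2\delta^2D(\theta_1)$.

\textbf{The second bracket.} For real $y,y'$, let $m_1$ and $m_2$ be the averages of $\psi$ and $\psi^2$ over the two points $y\pm y'$. Then $m_2\ge\psi(y)^2/2$. If neither point is clipped, $m_1=\psi(y)$, and otherwise $m_2\ge\delta^2/2$. In both cases $|m_1-\psi(y)|\le4m_2/\delta$. Hence $2em_1-m_2/8\le2e\psi(y)-\psi(y)^2/32$. By the symmetry of $V$, the $\E_V$-mean of the second bracket is at most
\[
2\ip e{\psi(h_t)}-\tfrac1{32}\|\psi(h_t)\|_2^2 .
\]
We claim that this is at most $2\ip e{h_t}$ for every $t$. Note that $\|h_t\|_{\theta_0}\le2\sqrt{\bar r}$. If $\|\psi(h_t)\|_2^2\le10^4\bar r$, then Lemma \ref{lem:cells} shows that $\psi(h_t)=h_t$, and the claim is clear. Otherwise, since $\|e\|_2^2\le\bar r$, the display is at most $-4\bar r\le2\ip{g_0}{h_t}_{\theta_0}=2\ip e{h_t}$.

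Inserting both bounds in \eqref{pac2} and using \eqref{center},
\[
2\ip eh-\tfrac12\|h\|_2^2\le\|g\|_{\theta_1}^2-\|g_0\|_{\theta_0}^2+\delta^2(6D(\theta_1)+8u).
\]
The last term is at most $14$, and the result follows from \eqref{fQf}.
\end{proof}

\end{document}
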